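\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{clm}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\rest}{{\upharpoonright}}

\title{All of Resolution in Pool, in Quasipolynomial Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We prove that every set of clauses with a resolution refutation of size~$s$ has
a refutation of size $2^{O(\log^3 s)}$ in the system of regular w-resolution
trees with input lemmas (regWRTI), and hence in pool resolution. The clauses may
have any width, and no variables or initial clauses are added. Thus DPLL with
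clause learning and no restarts simulates resolution quasipolynomially, in the
non-greedy model where the search may continue past a conflict. The size is
polynomial if the given refutation leaves $4\log s$ of the variables unused.
\end{abstract}

\begin{flushright}
{\it If you want to get somewhere else, you must run at least twice as fast as that!}\\
{\sl Through the Looking-Glass}\\
Lewis Carroll
\end{flushright}

\section{Introduction}\label{sec:intro}

DPLL with clause learning polynomially simulates resolution if it is allowed to
restart and makes the right choices~\cite{BKS,PD,AFT}. Without restarts, the
search is a single depth-first traversal of a decision tree, and it cannot
resolve on a variable while that variable is assigned. Pool
resolution~\cite{VG} and regWRTI~\cite{BHJ} are proof systems which model this
restriction. They lie between regular and general resolution, and those two
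systems are exponentially far apart~\cite{AJPU,Urq}. It has been asked since
their introduction how much of the strength of resolution they retain.

One approach has been to test candidates for a separation. Bonet, Buss and
Johannsen~\cite{BBJ} found short refutations without restarts for the guarded
graph and pebbling tautologies. Buss and Ko{\l}odziejczyk~\cite{BK} did so for
the Stone tautologies, and raised the possibility of a general simulation.
Further formulas that are hard for regular resolution were given
in~\cite{VEJN}. Buss and Thapen~\cite{BT} proposed as candidates some formulas
whose small refutations have height far greater than the number of variables,
and gave short pool refutations of a simpler variant. Each of these upper bounds
is tailored to one family of formulas.

A second approach has been to change the formula. Resolution can be simulated
without restarts once suitable new variables and clauses are
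added~\cite{BKS,HBPV,BHJ,BS}. This says little about the original formula, since
the same is true even of regular resolution~\cite{BY}. For arbitrary unchanged
formulas, we know of no published upper bound better than the nearly exponential
one obtained by making the refutation tree-like~\cite{BIW}.

The present paper gives a quasipolynomial upper bound for all formulas. In
particular, no family of formulas separates pool resolution or regWRTI
exponentially from resolution. We first recall the proof systems and then state
the theorems. Logarithms are to base~2.

\begin{defi}
A \emph{clause} is a set of literals with no complementary pair, read as their
disjunction. Let $A$ and $B$ be clauses with $\overline x\notin A$ and
$x\notin B$. The \emph{w-resolution} rule~\cite{BHJ} on the variable~$x$ infers
the clause $(A\setminus\{x\})\cup(B\setminus\{\overline x\})$. If $x\in A$ and
$\overline x\in B$, the inference is a \emph{resolution} inference and its
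conclusion is the \emph{resolvent}. A \emph{resolution refutation} of a set
$\Gamma$ of clauses is a sequence of clauses, each a member of $\Gamma$ or a
resolvent of two earlier ones, that ends with the empty clause. Its \emph{size}
is its length.
\end{defi}

\begin{defi}[\cite{BHJ}]
A \emph{regWRTL refutation} of $\Gamma$ is an ordered binary tree of
w-resolution inferences, with the empty clause at the root, such that
\begin{itemize}
\item no branch has two inferences on the same variable, and
\item the clause at each leaf is in $\Gamma$ or is a \emph{lemma}, that is, a
clause occurring earlier in the postorder of the tree.
\end{itemize}
A subtree is an \emph{input derivation} if each of its inferences is a
resolution inference with a leaf as one hypothesis. The refutation is a
\emph{regWRTI refutation} if each lemma occurs earlier as the conclusion of an
input derivation. The \emph{size} is the number of nodes.
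\end{defi}

We require all inferences to be on variables of~$\Gamma$. This matters, because
the variable of a w-resolution inference need not occur in either hypothesis.

Pool resolution is defined like regWRTL, except that an inference in which a
hypothesis lacks the resolution variable returns such a hypothesis as its
conclusion. We use two known facts. A regWRTL refutation can be turned into a
pool refutation which is no larger~\cite[Section~1]{BK}. Also, regWRTI is
polynomially equivalent to non-greedy DPLL with learning by unit propagation and
without restarts~\cite[Section~5]{BHJ}. Here ``non-greedy'' means that the
search is allowed to go on branching after a conflict has become available.

We prove two simulations. The second is the main result.

\begin{thm}\label{thm:poly}
Suppose that $\Gamma$ has a resolution refutation of size $s$, and that at least
$4\log s$ variables of $\Gamma$ do not occur in this refutation. Then $\Gamma$
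has a regWRTI refutation, and thus a pool refutation, of size $O(s^{15})$.
\end{thm}

\begin{thm}\label{thm:main}
Every set $\Gamma$ of clauses with a resolution refutation of size $s$ has a
regWRTI refutation, and thus a pool refutation, of size $2^{O(\log^3 s)}$.
\end{thm}

Resolution simulates all of the systems above, so we obtain:

\begin{cor}
Resolution, pool resolution, regWRTL, regWRTI, and non-greedy DPLL with clause
learning and without restarts all simulate one another with a quasipolynomial
increase in size.
\end{cor}

In particular, input lemmas are as strong as arbitrary lemmas in regular
w-resolution trees, up to a quasipolynomial. Their relative strength was left
open in~\cite{BHJ}. The proof of Theorem~\ref{thm:poly} never uses the clauses
containing the spare variables. So if w-resolution on variables foreign
to~$\Gamma$ were allowed, regWRTI would simulate resolution polynomially.

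Section~\ref{sec:learning} sets up constructions common to both proofs.
Theorem~\ref{thm:poly} is proved in Section~\ref{sec:poly}, and
Theorem~\ref{thm:main} in Section~\ref{sec:quasi}.

Both proofs start from the following observation. In a region of the search tree
where a known clause is already false, we may branch as we please, since every
branch can be closed at once. Branching there on variables that a refutation
does not use gives a counter, and one inference can be carried out for each
value of the counter. This is the role of the added variables and clauses
in~\cite{BHJ,BS}. Our task is to find both the region and the counter inside the
given formula.

The regions will be the side branches of one long branch, each of which is used
to refute the next one in advance. The counter is harder to find. Counting $s$
inferences takes $\log s$ variables, while Davis--Putnam elimination~\cite{DP}
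of $c$ variables raises the size to $s^{2^c}$. We can therefore afford to
eliminate only $O(\log\log s)$ of them. To get more, we learn the clauses
$\bigvee_{z\in Z}\overline z$ for smaller and smaller sets~$Z$, each of which is
nearly an initial segment of the variables. Once the clauses for $Z\cup\{x\}$
are known for logarithmically many~$x$, these variables $x$ can be removed
cheaply, and they form the counter needed to learn the clause for~$Z$. It
remains to count the rounds of this process, and this is done with the variables
of $Z$ themselves.

\section{Learning and passes}\label{sec:learning}

Fix a resolution refutation $\pi$ of $\Gamma$ of size at most $s$, where
$s\ge2$. We discard all clauses of $\pi$ and $\Gamma$ on which the final empty
clause does not depend. Then $|\Gamma|\le s$, and $\pi$ has at most $s$
variables, since each of them is resolved on. Let $X$ be the set of variables on
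which we will branch, and let $n=|X|$. For Theorem~\ref{thm:main}, $X$ consists
of the variables of~$\pi$. For Theorem~\ref{thm:poly}, it also contains
$\lceil4\log s\rceil$ spare variables.

An \emph{assignment} is a partial map from $X$ to $\{0,1\}$, viewed as a set of
pairs $x\mapsto b$. It \emph{falsifies} a clause if it makes all its literals
false. Assignments are \emph{consistent} if their union is an assignment. We
write $0_Z$ and $1_Z$ for the constant assignments with domain~$Z$. An object is
\emph{over} a set $V$ if it mentions only variables in~$V$. A \emph{decision
tree} is an ordered binary tree of queries in which no branch queries a variable
twice. We identify each node with the assignment that leads to it.

Suppose that each leaf of a decision tree is labeled with a clause which it
falsifies. Label the inner nodes by applying w-resolution on the queried
variables. By induction, these inferences are legal and every node falsifies its
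label. So the root gets the empty clause, and we have a regWRTI refutation as
long as the leaf labels are initial clauses or input lemmas.

We build such a tree from left to right, always working on the leftmost
unfinished leaf. A clause is \emph{learned} if it is in $\Gamma$ or has an input
derivation to the left of that leaf. An assignment is \emph{refuted} if it
falsifies a learned clause. A refuted leaf can be finished immediately. Every
total assignment to $X$ is refuted, since $\Gamma$ is unsatisfiable.

\subsection*{Passes}

The next two definitions describe what can be learned in a region where closing
branches is no concern.

\begin{defi}
A \emph{step} is a pair $(\mu,\eta)$ of assignments with disjoint domains. Its
\emph{conclusion} is $\mu$, its \emph{pivots} are the variables in $\dom\eta$,
and its \emph{premises} are
\[
\mu\cup\eta \qquad\text{and}\qquad \mu\cup\{x\mapsto1-\eta(x)\}
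\quad\text{for } x\in\dom\eta .
\]
The step \emph{fits} an assignment $\lambda$ if $\lambda$ is consistent with
$\mu$ and assigns no pivot.
\end{defi}

A step with one pivot corresponds to a resolution inference, and a general step
to an input derivation.

\begin{defi}
A \emph{pass} is a decision tree in which each leaf carries at most one step,
and this step fits the leaf. Its \emph{size} is its number of leaves.

The steps of a sequence of passes are read pass by pass, and from left to right
within a pass. Given a set $\cA$ of assignments, an assignment is \emph{derived}
at some point of the sequence if it extends a member of $\cA$ or the conclusion
of an earlier step. The sequence \emph{derives $\mu$ from} $\cA$ if the premises
of each step are derived when the step is reached, and $\mu$ is derived at the
end.
\end{defi}

Starting a new pass is like restarting. Unused variables remove the need for
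this.

\begin{lem}\label{lem:merge}
Let $D\cap V=\emptyset$. A sequence of at most $2^{|D|}$ passes over $V$ can be
merged into one pass over $V\cup D$ with the same steps in the same order. The
total size grows by at most $2^{|D|}$.
\end{lem}

\begin{proof}
Attach the passes, in order, to leaves of the complete decision tree on~$D$.
\end{proof}

A single pass can be carried out inside the refutation.

\begin{lem}\label{lem:run}
Let $\sigma$ be the leftmost unfinished leaf, let $\tau\subseteq\sigma$, and let
$Q\subseteq X$. Let $\cA$ be a set of assignments and $P$ a pass of size $T$,
both over $X\setminus\dom\sigma$, such that $P$ derives $\emptyset$ from~$\cA$.
Suppose that
\begin{enumerate}
\item[(a)] $\tau\cup\alpha$ is refuted for every $\alpha\in\cA$, and
\item[(b)] every extension of $\sigma$ that assigns all of $Q$ is refuted.
\end{enumerate}
Then $\sigma$ can be finished by a subtree of size $O(n2^{|Q|}T)$, after which
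$\tau$ is refuted.
\end{lem}

\begin{proof}
Attach the tree of $P$ at $\sigma$ and treat its leaves in order. We maintain
that $\tau\cup\alpha$ is refuted for every derived $\alpha$ over
$X\setminus\dom\sigma$.

Consider a leaf that carries a step $(\mu,\eta)$ for which $\mu'=\tau\cup\mu$ is
not yet refuted. Since the step fits, we can extend the leaf by a leftward path
that sets the still unassigned variables of $\mu$ as in~$\mu$. The end of this
path extends $\mu'$ and assigns no pivot. Choose a learned clause $A$ falsified
by $\mu'\cup\eta$, and let $x_1,\dots,x_k$ be the pivots occurring in~$A$. For
each $i$, choose a learned clause $B_i$ falsified by
$\mu'\cup\{x_i\mapsto1-\eta(x_i)\}$. As $\mu'$ is not refuted, $k\ge1$ and $B_i$
contains $x_i$ with the sign opposite to its sign in~$A$. It contains no other
pivot.

Now query $x_1,\dots,x_k$ in turn. The answer $1-\eta(x_i)$ leads to a leaf
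labeled $B_i$, and the one remaining leaf is labeled~$A$. This subtree is an
input derivation of a clause falsified by~$\mu'$, so $\mu'$ is now refuted.

The leaves that branch off the leftward path, and all other leaves of $P$, are
finished by querying the unassigned variables of $Q$ and using~(b).
\end{proof}

\subsection*{Eliminating a few variables}

It is convenient to write resolution refutations in terms of assignments too.

\begin{defi}
A \emph{proof from} $\cA$ is a list of assignments, called \emph{lines}, which
includes~$\emptyset$. Each line $\mu$ has a nonnegative integer \emph{height}
and one of three types:
\begin{itemize}
\item \emph{initial}: $\mu$ extends a member of $\cA$;
\item \emph{weakening}: $\mu$ extends a line of smaller height;
\item \emph{resolution on $x$}: $x\notin\dom\mu$, and each of
$\mu\cup\{x\mapsto0\}$ and $\mu\cup\{x\mapsto1\}$ extends a line of smaller
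height.
\end{itemize}
The \emph{size} of a proof is its number of lines, and its \emph{height} is the
largest height of a line.
\end{defi}

Replacing each clause by the least assignment that falsifies it, we regard $\pi$
as a proof of size and height at most~$s$.

The \emph{restriction} $\pi'\rest\tau$ of a proof $\pi'$ from $\cA$ has the
lines $\mu\setminus\tau$, with unchanged heights, for those lines $\mu$ of
$\pi'$ that are consistent with~$\tau$. A resolution on a variable in $\dom\tau$
becomes a weakening, and all other lines keep their types. Thus $\pi'\rest\tau$
is a proof from the set of those $\nu$ for which $\tau\cup\nu$ extends a member
of~$\cA$.

\begin{defi}
Let $W\subseteq X\setminus\dom\tau$. Then $\cA(\tau,W)$ is the set of
assignments $\alpha$ over $X\setminus(W\cup\dom\tau)$ such that, for every
$\beta\colon W\to\{0,1\}$, the assignment $\tau\cup\alpha\cup\beta$ falsifies a
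clause of~$\Gamma$.
\end{defi}

This set expresses the result of restricting $\Gamma$ by $\tau$ and then
eliminating the variables in~$W$.

\begin{lem}\label{lem:product}
There is a proof from $\cA(\tau,W)$ of size at most $s^{2^{|W|}}$ and height at
most $2^{|W|}s$. It mentions only variables of $\pi$ outside $W\cup\dom\tau$.
\end{lem}

\begin{proof}
For each $\beta\colon W\to\{0,1\}$, choose a line $\mu_\beta$ of
$\pi\rest(\tau\cup\beta)$. Whenever the chosen lines are consistent, make their
union $\mu$ a line, whose height is the sum of their heights. One such union
is~$\emptyset$.

If every $\mu_\beta$ is initial, then $\mu\in\cA(\tau,W)$. If some $\mu_\beta$
is a weakening, then so is~$\mu$. Suppose that some $\mu_\beta$ is a resolution
on~$x$. For each $b$ such that $\mu\cup\{x\mapsto b\}$ is an assignment, this
assignment extends a union in which $\mu_\beta$ has been replaced by a lower
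line. So $\mu$ is a resolution on $x$ if $x\notin\dom\mu$, and a weakening
otherwise.
\end{proof}

\section{The polynomial size refutation}\label{sec:poly}

This section builds the outer part of both refutations, and then proves
Theorem~\ref{thm:poly}. We first make the initial lines of the proofs in
Lemma~\ref{lem:product} available.

\begin{defi}
An assignment $\rho$ is \emph{$c$-saturated} if $\tau\cup\alpha$ is refuted
whenever $\tau\supseteq\rho$, $|W|\le c$ and $\alpha\in\cA(\tau,W)$.
\end{defi}

The next lemma uses the method by which transitivity clauses are learned
in~\cite{BBJ}: branch toward a missing clause, and charge the new unfinished
leaves to that clause.

\begin{lem}\label{lem:saturate}
Suppose that the leftmost unfinished leaf can be finished with at most $M$ nodes
whenever it is $c$-saturated and assigns only variables of~$\pi$. Then $\Gamma$
has a regWRTI refutation of size $O(n(2s)^{2^c}M)$.
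\end{lem}

\begin{proof}
Let $\Gamma_0=\Gamma$, and let $\Gamma_{j+1}$ consist of $\Gamma_j$ and all
resolvents of two members of~$\Gamma_j$. Two clauses have at most one resolvent,
so $|\Gamma_{j+1}|\le2|\Gamma_j|^2$ and $|\Gamma_c|\le(2s)^{2^c}$.

Start with the root as the only unfinished leaf. At the leftmost unfinished leaf
$\rho$, call $C\in\Gamma_c$ \emph{missing} if $C$ is not learned, no literal of
$C$ is true under~$\rho$, and $C$ is the resolvent of two learned clauses on a
variable $x\notin\dom\rho$. If some $C$ is missing, extend $\rho$ by a leftward
path that falsifies $C$, query $x$, and label the two new leaves with the two
learned clauses. This learns $C$ and creates at most $n$ unfinished leaves, so
it happens at most $|\Gamma_c|$ times in the whole construction.

It remains to show that $\rho$ is $c$-saturated if no clause is missing. We
prove the following by induction on $|W|\le c$: if $\mu\supseteq\rho$ assigns no
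variable of~$W$, and $\mu\cup\beta$ falsifies a clause of $\Gamma$ for every
$\beta\colon W\to\{0,1\}$, then $\mu$ falsifies a learned clause
in~$\Gamma_{|W|}$. This is trivial for $W=\emptyset$. Otherwise take $x\in W$.
By induction, $\mu\cup\{x\mapsto0\}$ and $\mu\cup\{x\mapsto1\}$ falsify learned
clauses in $\Gamma_{|W|-1}$. Then $\mu$ falsifies one of these two clauses or
their resolvent on~$x$. In the latter case the resolvent is learned, since it is
not missing.
\end{proof}

A saturated leaf is finished with a skeleton: one long branch whose side
branches learn clauses for later use, as in~\cite[Section~3]{BK}. Here each side
branch refutes the next, which can then be used to carry out a pass.

\begin{lem}\label{lem:skeleton}
Let the leftmost unfinished leaf $\rho$ be $c$-saturated, and let
$Q\subseteq X\setminus\dom\rho$. Assume:
\begin{itemize}
\item[$(*)$] Whenever $\tau\supseteq\rho$ assigns no variable of $Q$, and $x,x'$
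are distinct variables outside $Q\cup\dom\tau$, there is a pass of size at most
$T$ over $X\setminus(\{x,x'\}\cup\dom\tau)$ that derives $\emptyset$ from the
union of the sets $\cA(\tau,W)$ with $x,x'\in W$ and $|W|\le c$.
\end{itemize}
Then $\rho$ can be finished with $O(n^22^{|Q|}T)$ nodes.
\end{lem}

\begin{proof}
Let $x_1,\dots,x_u$ be the variables outside $Q\cup\dom\rho$, and put
\[
\rho_j=\rho\cup0_{\{x_1,\dots,x_j\}},\qquad
\sigma_j=\rho_{j-1}\cup\{x_j\mapsto1\}.
\]
Query $x_1,x_2,\dots$ until the first answer~1, with the answer 0 always on the
left. From left to right, the new leaves are
$\rho_u,\sigma_u,\sigma_{u-1},\dots,\sigma_1$.

We show that each of these leaves satisfies condition (b) of
Lemma~\ref{lem:run} when it is reached. This is clear for $\rho_u$ and
$\sigma_u$, which assign all variables outside~$Q$. At $\sigma_j$ with $j\ge2$,
take the pass given by $(*)$ for $\tau=\rho_{j-2}$, $x=x_{j-1}$ and $x'=x_j$. It
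is over $X\setminus\dom\sigma_j$, and condition (a) of Lemma~\ref{lem:run} holds
by saturation. That lemma finishes $\sigma_j$ and refutes $\rho_{j-2}$. Since
$\sigma_{j-1}$ extends $\rho_{j-2}$, it now satisfies~(b).

The leaves $\rho_u$ and $\sigma_1$ need no pass. They are finished by
querying~$Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $c=2$, and let $Q$ be the set of $\lceil4\log s\rceil$ spare variables, so
that $n=O(s)$. To verify $(*)$, take the proof from $\cA(\tau,\{x,x'\})$ given
by Lemma~\ref{lem:product}. It has at most $s^4$ lines and does not mention~$Q$.
For each line $\mu$ that is a resolution on a variable~$z$, form a pass with a
single leaf, carrying the step $(\mu,\{z\mapsto0\})$. In order of height, these
passes derive~$\emptyset$. Using $Q$ in Lemma~\ref{lem:merge}, merge them into
one pass of size $O(s^4)$. Now Lemma~\ref{lem:skeleton} gives $M=O(s^{10})$, and
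Lemma~\ref{lem:saturate} gives a refutation of size $O(s^{15})$.
\end{proof}

\section{The quasipolynomial size refutation}\label{sec:quasi}

When there are no spare variables, the variables of $Q$ must be eliminated along
with $x$ and~$x'$. We can then merge only polylogarithmically many passes. The
next theorem shows that this is enough.

\begin{thm}\label{thm:passes}
Let $V\subseteq X$, let $E\subseteq X\setminus V$ have four elements, and let
$S,t\ge1$ be integers. Let $\cA$ be a set of assignments over $V$ that includes
all total assignments to~$V$. Suppose that for each $y\in V$ there is a proof
$\pi_y$ from $\cA$, over $V\setminus\{y\}$, of size at most $S$ and height at
most~$2^t$. Put $N=S(n+1)^{2t+3}$. Then $\emptyset$ can be derived from $\cA$ by
at most
\[
4t(\log n+3)+\log\log N+O(1)
\]
passes over $V\cup E$, of total size $N^{O(1)}$.
\end{thm}

We may assume that $V\ne\emptyset$. Fix a linear order on $V$, and put
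$d=\lceil\log N\rceil$. Note that $d\ge2t+3$.

\begin{defi}
A \emph{gap} of $Z\subseteq V$ is an element of $V\setminus Z$ that precedes
some element of~$Z$. The set $Z$ is \emph{tight} if it has at most $2t$ gaps,
and \emph{nearly tight} if it has at most $2t+1$ gaps.

Let $Z$ be nearly tight, with $|V\setminus Z|>2t$, and let $y\in V\setminus Z$.
Then $Y(Z,y)$ is the set of the first $2t$ elements of
$V\setminus(Z\cup\{y\})$. The \emph{$y$-successors} of $Z$ are the sets
$Z\cup\{x\}$ with $x\in Y(Z,y)$, and
\[
\pi_{Z,y}=\pi_y\rest\bigl(1_Z\cup0_{Y(Z,y)}\bigr).
\]
A set with $|V\setminus Z|\le2t$ has no successors.
\end{defi}

\begin{clm}\label{clm:gaps}
Removing one element from a tight set leaves a nearly tight set. Every
$y$-successor of a nearly tight set is tight.
\end{clm}

\begin{proof}
Removing an element creates at most one gap. Now let $x\in Y(Z,y)$. If $x$ is a
gap of $Z$, then $Z\cup\{x\}$ has one gap fewer than~$Z$. Otherwise $x$ is the
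last element of $Z\cup\{x\}$, and each gap of this set is either $y$ or one of
the $2t-1$ other members of $Y(Z,y)$.
\end{proof}

We will derive $1_Z$ for smaller and smaller sets $Z$, ending with
$Z=\emptyset$. Let $\cM$ consist of the assignments $1_Z$ for nearly tight~$Z$,
together with all $1_Z\cup\nu$ such that $\nu$ is a line of some~$\pi_{Z,y}$. A
nonempty set is determined by its last element and its gaps, so there are at
most $(n+1)^{2t+2}$ nearly tight sets. Hence $|\cM|\le N\le2^d$.

\subsection*{Finding room for the steps}

A pass will have to hold steps for many sets $Z$ at once, each step at its own
leaf. This is possible when the conclusions leave enough variables unassigned.

\begin{lem}\label{lem:room}
Let $U\subseteq V$ have any linear order, and consider at most $2^d$ steps with
pivots in~$U$. Suppose that for each step there are $d$ variables of $U$ that
are unassigned by its conclusion and precede all its pivots. Then the steps can
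be placed in a pass of size at most $n2^d+1$ that queries only variables of~$U$.
\end{lem}

\begin{proof}
Associate with each step the shortest initial segment of $U$ that contains $d$
variables unassigned by its conclusion. This segment contains no pivot of the
step. Treat the steps in order of decreasing length of their segments. For each
one, choose an assignment to its whole segment that is consistent with its
conclusion and is not contained in an assignment chosen earlier. There are $2^d$
candidates, and each earlier step excludes at most one.

Read as binary strings, the chosen assignments are distinct and none is a prefix
of another. So they are leaves of a decision tree that queries $U$ in order and
has at most $n2^d$ inner nodes.
\end{proof}

Call an assignment over $V$ \emph{long} if it leaves fewer than $3d$ variables
of $V$ unassigned. Long assignments need separate treatment. Each is close to
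being total, but many of them may compete for the same few leaves. We avoid this
by deleting a common set of variables from all of them.

\begin{lem}\label{lem:long}
All long members of $\cM$ can be derived from $\cA$ by at most
$\lceil\log4d\rceil+2$ passes over $V$, of total size $N^{O(1)}$.
\end{lem}

\begin{proof}
Choose $F=\{z_1,\dots,z_a\}\subseteq V$ with $a=\min(4d,|V|)$. For a long
$\mu\in\cM$, let $\mu^-$ be its part over $V\setminus F$. It suffices to derive
every~$\mu^-$. Let $\cB$ be the set of total assignments to $V\setminus F$ that
extend some~$\mu^-$. Then $|\cB|\le2^{4d}$, and there is a decision tree on
$V\setminus F$, with at most $n|\cB|+1$ leaves, in which each member of $\cB$ is
a leaf.

For $1\le j\le a$, form a pass $P_j$ from this tree by querying
$z_1,\dots,z_{j-1}$ at each member of~$\cB$. Each resulting leaf $\lambda$
carries the step $(\lambda,\{z_j\mapsto0\})$. The premises in $P_a$ are total
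assignments to $V$, and for $j<a$ the premises in $P_j$ are conclusions
in~$P_{j+1}$. So $P_a,\dots,P_1$ derive all members of~$\cB$. Let
$k=\lceil\log a\rceil$. The passes $P_{a-k},\dots,P_1$ do not mention
$z_{a-k+1},\dots,z_a$, so Lemma~\ref{lem:merge} merges them into one. Thus $k+1$
passes suffice so far.

If $F=V$, we have derived $\emptyset$ and are done. Otherwise $a=4d$. Each
$\mu^-$ follows from its extensions in $\cB$ by a tree of fewer than $2^{3d}$
steps with one pivot each. Altogether these are fewer than $2^{4d}$ steps, and
none mentions~$F$. Regard each as a pass with one leaf, list them with premises
before conclusions, and use $F$ to merge them into one pass.
\end{proof}

Our sequence of passes begins with those of Lemma~\ref{lem:long}. From now on,
every long member of $\cM$ is therefore derived. This includes $1_Z$ whenever
$|V\setminus Z|\le2t$.

\subsection*{Counting inferences}

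The next lemma goes from the successors of $Z$ to $Z$ itself. It runs through
all of $\pi_{Z,y}$ in a single pass, with $Y(Z,y)$ as the counter.

\begin{lem}\label{lem:round}
Let $\Phi\subseteq V$, $y\in V\setminus\Phi$ and $e\in E$. At any point, the
sequence can be continued by two passes over $V\cup\{e\}$, of size $N^{O(1)}$,
such that:
\begin{enumerate}
\item[(a)] They query no variable of $\Phi\cup\{y\}$, and all their steps fit
$1_\Phi\cup\{y\mapsto0\}$.
\item[(b)] They derive $1_Z$ for every nearly tight $Z$ with $\Phi\subseteq Z$
and $y\notin Z$ such that $1_{Z'}$ was already derived for all $y$-successors
$Z'$ of~$Z$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $U=V\setminus(\Phi\cup\{y\})$. Below, $Z$ ranges over the sets in (b) with
$|V\setminus Z|>2t$, and $Y$ stands for $Y(Z,y)$. We derive $1_Z\cup\nu$ for
every line $\nu$ of $\pi_{Z,y}$. The line $\nu=\emptyset$ then gives~(b). No
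step is needed if $1_Z\cup\nu$ is long or if $\nu$ is a weakening. We use one
step for each remaining pair $(Z,\nu)$, so at most $2^d$ steps in all. Each
conclusion will extend $1_\Phi$ and omit $y$, and all pivots and queries will be
in $U\cup\{e\}$, which gives~(a).

\emph{The first pass} treats the initial lines $\nu$, by the steps
$(1_Z\cup\nu,\,0_Y)$. The premise $1_Z\cup\nu\cup0_Y$ extends a member of~$\cA$.
Every other premise extends $1_{Z'}$ for a $y$-successor $Z'$ of~$Z$. So all
premises are derived before the pass begins. The conclusion leaves at least
$3d-2t-1\ge d$ variables outside $Y\cup\{y\}$ unassigned. These lie in $U$, and
by the definition of $Y$ they come after all members of~$Y$. Hence
Lemma~\ref{lem:room} applies, with the order of $U$ reversed.

\emph{The second pass} starts with the tree that queries the variables of $U$ in
order, stopping at the $t$-th answer 0 or when the variables run out. This tree
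does not depend on~$Z$, and has at most $(n+1)^t$ leaves.

Fix $Z$. For each $t$-element set $Y'\subseteq Y$, the tree has a leaf whose
answers 0 are exactly at~$Y'$. Its last query is the last element of $Y'$, so it
assigns only variables in $Z\cup Y$, and it gives the value 1 to those in~$Z$.
There are $\binom{2t}{t}\ge2^t$ such leaves. Call them
$\lambda_{Z,1},\lambda_{Z,2},\dots$ from left to right.

If the line $\nu$ has height $h$ and is a resolution on $x$, then
$1\le h\le2^t$. Send the step $(1_Z\cup\nu,\{x\mapsto0\})$ to $\lambda_{Z,h}$.
It fits there, because $\pi_{Z,y}$ mentions no variable of $Z\cup Y$.

A leaf $\lambda$ may receive many steps, from different sets~$Z$. Let
$U_\lambda=U\setminus\dom\lambda$. For each of these steps, every variable of
$V\setminus U_\lambda$ that its conclusion leaves unassigned lies in
$Y\cup\{y\}$. So the conclusion leaves unassigned at least $3d-2t-2\ge2d$
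variables of $U_\lambda$ other than the pivot. Either $d$ of them precede the
pivot, or $d$ of them follow it. Divide the steps at $\lambda$ into two groups
accordingly. Apply Lemma~\ref{lem:room} to $U_\lambda$, with the given order for
the first group and the reversed order for the second. Query $e$ at $\lambda$,
and attach the two resulting passes.

This completes the second pass. By induction on $h$, once the subtree at
$\lambda_{Z,h}$ has been read, $1_Z\cup\nu$ is derived for all lines $\nu$ of
$\pi_{Z,y}$ of height at most~$h$. Indeed, the initial lines, which include all
lines of height~0, were treated before the second pass, and any other line
depends only on lower lines. In particular, the premises of every step are
derived when it is reached.
\end{proof}

\subsection*{Counting rounds}

Call one application of Lemma~\ref{lem:round} a \emph{round}. A round lowers
$|Z|$ by one, so up to $n$ rounds are needed. We now fit many rounds into one
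pass, using members of $Z$ as a unary counter. Each value of this counter uses
up one member of $Z$ and makes room for three rounds, for a net gain of two.

\begin{defi}
For $\Psi\subseteq V$ and an integer $i$, let $H(\Psi,i)$ be the statement that
$1_Z$ is derived for every tight $Z$ with $\Psi\subseteq Z$ and $|Z|\ge i$.
\end{defi}

Once $H(\Psi,i)$ holds, it holds at all later points.

\begin{lem}\label{lem:list}
Let $I\subseteq V$. At any point, the sequence can be continued by one pass over
$V\cup E$, of size $N^{O(1)}$, with the following property. For all
$\Psi\subseteq V\setminus I$ and all $i$, if $H(\Psi,i)$ holds before the pass,
then $H(\Psi\cup I,\,i-2|I|)$ holds after it.
\end{lem}

\begin{proof}
Write $I=\{y_1,\dots,y_r\}$ and $\Phi_p=\{y_1,\dots,y_{p-1}\}$. Query
$y_1,y_2,\dots$ until the first answer~0, with the answer 0 always on the left.
For $p\le r$, the $p$-th leaf from the left is $1_{\Phi_p}\cup\{y_p\mapsto0\}$.
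On reaching it, apply Lemma~\ref{lem:round} three times in succession, with
$\Phi=\Phi_p$, $y=y_p$ and a fixed $e\in E$. Merge the six passes using the
other three variables of~$E$, and attach the result at the leaf. By
Lemma~\ref{lem:round}(a), the whole tree is a pass. It does not depend on $\Psi$
or~$i$.

Suppose that $H(\Psi\cup\Phi_p,j)$ holds on reaching the $p$-th leaf. Consider
the nearly tight sets that contain $\Psi\cup\Phi_p$ and omit~$y_p$. By
Claim~\ref{clm:gaps}, the $y_p$-successors of such a set are tight sets of the
same kind, with one more element. So the first round derives $1_Z$ for all these
sets $Z$ with $|Z|\ge j-1$, the second for all with $|Z|\ge j-2$, and the third
for all with $|Z|\ge j-3$.

Now let $Z$ be tight, with $\Psi\cup\Phi_{p+1}\subseteq Z$ and $|Z|\ge j-2$. By
Claim~\ref{clm:gaps}, $Z\setminus\{y_p\}$ is one of the sets just treated. Since
$1_Z$ extends $1_{Z\setminus\{y_p\}}$, it is derived. Thus
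$H(\Psi\cup\Phi_{p+1},j-2)$ holds, and the lemma follows by induction on~$p$.
\end{proof}

No one counter $I$ serves all sets $Z$, since $I$ may contain a gap. But a tight
set has few gaps, so it suffices to offer several disjoint counters.

\begin{lem}\label{lem:halve}
Let $r\ge1$ and $4tr\le|V|$. If $H(\emptyset,8tr)$ holds, then $4t$ further
passes over $V\cup E$, of size $N^{O(1)}$, establish $H(\emptyset,4tr)$.
\end{lem}

\begin{proof}
Divide the first $4tr$ elements of $V$ into sets $I_1,\dots,I_{4t}$ of size~$r$,
and apply Lemma~\ref{lem:list} to each in turn. Let $Z$ be tight with
$|Z|\ge4tr$. Each of the first $4tr$ elements of $V$ is in $Z$ or is a gap
of~$Z$. So we can choose $2t$ of the sets $I_j$ that are contained in~$Z$. Let
$\Psi$ be their union. Applying the conclusion of Lemma~\ref{lem:list} to the
corresponding $2t$ passes, in order, gives $H(\Psi,\,8tr-2t\cdot2r)$. This is
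$H(\Psi,4tr)$, so $1_Z$ is derived.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:passes}]
Begin with the $\log\log N+O(1)$ passes of Lemma~\ref{lem:long}. Next we
establish $H(\emptyset,4t)$. This is vacuous if $|V|<4t$. Otherwise let $r$ be
the largest power of 2 with $4tr\le|V|$. Then $H(\emptyset,8tr)$ is vacuous, and
we apply Lemma~\ref{lem:halve} with $r,r/2,\dots,1$. This takes at most
$4t(\log n+1)$ passes.

Finally, fix any $y\in V$ and apply Lemma~\ref{lem:round} with $\Phi=\emptyset$
a further $4t$ times, which takes $8t$ passes. By Claim~\ref{clm:gaps}, after
$j\ge1$ of these rounds, $1_Z$ is derived for all nearly tight $Z$ with
$y\notin Z$ and $|Z|\ge4t-j$. For $j=4t$ this includes $Z=\emptyset$.
\end{proof}

\subsection*{Finishing the proof}

We now prove Theorem~\ref{thm:main}. Recall that $n\le s$. We may assume that
$s$ is large, since the complete decision tree on $X$ handles bounded~$s$. Put
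\[
L=\lceil\log s\rceil,\qquad t=2L,\qquad q=\lceil2\log L\rceil+4,\qquad
c=q+7,\qquad S=s^{2^c}.
\]
Then $2^q\ge16L^2$, $2^c=O(L^2)$ and $2^cs\le2^t$. The number $N$ of
Theorem~\ref{thm:passes} is $2^{O(L^3)}$.

Suppose that the leftmost unfinished leaf $\rho$ is $c$-saturated. If it leaves
fewer than $q+4$ variables unassigned, finish it by querying them all. Otherwise
choose disjoint sets $D$ and $E$ of unassigned variables, with $|D|=q$ and
$|E|=4$, and let $Q=D\cup E$.

We verify condition $(*)$ of Lemma~\ref{lem:skeleton}. Given $\tau$, $x$ and
$x'$, put
\[
W=Q\cup\{x,x'\},\qquad V=X\setminus(W\cup\dom\tau),\qquad
\cA=\cA(\tau,W)\cup\bigcup_{y\in V}\cA(\tau,W\cup\{y\}).
\]
Since $\Gamma$ is unsatisfiable, every total assignment to $V$ is in
$\cA(\tau,W)$. For $y\in V$ we have $|W\cup\{y\}|=c$. So
Lemma~\ref{lem:product} gives a proof $\pi_y$ from $\cA$, over
$V\setminus\{y\}$, of size at most $S$ and height at most $2^cs\le2^t$. By
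Theorem~\ref{thm:passes}, $\emptyset$ is derived from $\cA$ by at most
\[
8L(L+3)+O(\log L)\le16L^2\le2^q
\]
passes over $V\cup E$. Using $D$ in Lemma~\ref{lem:merge}, we merge them into
one pass over $V\cup Q$ of size $2^{O(L^3)}$. This proves~$(*)$.

Lemma~\ref{lem:skeleton} now finishes $\rho$ with $M=2^{O(L^3)}$ nodes. By
Lemma~\ref{lem:saturate}, $\Gamma$ has a regWRTI refutation of size
$O(n(2s)^{2^c}M)=2^{O(\log^3s)}$. This proves Theorem~\ref{thm:main}.\qed

\bigskip

We have not shown that the exponent 3 is optimal, and we prove no lower bound.
The refutations are far from greedy, since Lemma~\ref{lem:skeleton} does nearly
all its work in branches that are already refuted. The theorems therefore say
nothing about solvers that must backtrack at the first conflict. The refutations
also rely on w-resolution, because a variable used as a counter is absent from
the clauses being learned. We do not know whether Theorem~\ref{thm:main} holds
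for regRTI, the subsystem with resolution inferences only, in which the Stone
tautologies were refuted in~\cite{BK}.

\begin{flushright}
{\it Begin at the beginning, \dots\ and go on till you come to the end: then stop.}\\
{\sl Alice's Adventures in Wonderland}\\
Lewis Carroll
\end{flushright}

\end{document}
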